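# No Selection Without Imputation: The Instance-Wise Cost of Finding the Best Among Similar Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language models tend to succeed and fail on the same test queries, which can make it much cheaper to find the best of $K$ models. Existing guarantees quantify this gain through variances and covariances. We characterize it for arbitrary joint distributions of scores. Let $\Delta_k$ be the $k$-th performance gap. Let $R_k$ be the smallest gap-normalized squared error with which the score differences on *one* query can be imputed from $k-1$ adaptively chosen evaluations, on average. Set $H_4=\max_k k(R_k+1/\Delta_k)$. Unless the best model is nearly perfect, every algorithm with error probability $\delta$ needs $\Omega(H_4\log(1/\delta))$ evaluations, even if it was designed for the distribution at hand. Our algorithm, SLICE, does not know the distribution and uses $O(H_4\log^2K\,\log(1/\delta))$ evaluations, plus an explicit lower-order learning cost that we show is unavoidable in general. As consequences, pairwise statistics can misjudge the cost of model selection by a factor of almost $K$, and choosing which models to run before seeing any score on a query can waste a factor of almost $K$.

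## 1 Introduction

Selecting a language model by running every candidate on every test query is expensive, and the resulting scores are largely redundant. Two ways of exploiting this redundancy have emerged.

The first is *pairing*. Synchronized Successive Rejects (SySRs) of Lyu et al. (2026) runs all surviving models on shared queries. Its guarantee improves when score differences have low variance. The second is *imputation*. UCB-E-LRF of Zhou et al. (2025) predicts unseen scores by low-rank factorization and spends evaluations where the predictions are uncertain. It is occasionally very effective, but it has no guarantee.

Lyu et al. leave a problem open on each side. Their lower bound covers only two models, and they ask for an extension to $K$. They also ask for imputation methods with guarantees. Behind both lies one question: how much can similarity between models save, if we may exploit it in any way at all?

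Two models hide most of this question. With many models, one score can be a nonlinear function of several others. A few evaluations can reveal that a query is too easy to deserve more. An algorithm can also combine weak evidence from many partially evaluated queries without ever predicting a score.

**Contributions.** We show that all these possibilities are governed by how well a single query can be imputed. Every correct selection algorithm can be converted into accurate imputers. Conversely, accurate imputers yield an efficient selection algorithm.

- We introduce the *Synchronized Ladder of Imputers with Certified Elimination* (SLICE), which learns its imputers and remains correct when they are poor (Section 4).
- We define a hardness measure $H_4$ and prove a finite-sample guarantee for SLICE (Theorem 5.1).
- We prove a $K$-model lower bound for each joint score distribution and all adaptive algorithms (Theorem 5.2). As $\delta\to0$, it matches the upper bound within $O(\log^2K)$ whenever the best mean score is bounded away from one.
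- We show that covariances do not determine the cost and that synchronization alone does not attain it. We also give explicit bounds for item response and low-rank logistic models (Sections 5.1 and 5.2).

## 2 Related Work

**Efficient LLM Evaluation.** Item response and factor models are widely used to predict benchmark scores (Polo et al., 2024; Wu et al., 2026). Such predictions can be debiased by prediction-powered inference (Angelopoulos et al., 2023) and can guide which scores to collect (Zrnic and Candès, 2024). Tolochinsky et al. (2026) debias low-rank predictions inside UCB-E and bound the error probability in terms of a residual variance. Schaden and Ullmann (2020) and Cowen-Breen et al. (2026) optimize linear estimators over fixed subsets of measurements, and the latter prove minimax optimality for a given covariance matrix. These results do not say what the best adaptive method can achieve on a given distribution.

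**Best-Model Identification.** The closest works are Lyu et al. (2026) and Saad et al. (2023). Saad et al. compare each arm with better arms, or with convex combinations of arms, on shared samples. They prove lower bounds for particular correlation patterns and ask for one covering arbitrary covariance matrices. A recent preprint (arXiv:2612.46254) studies optimal query costs for synchronous elimination on finite benchmarks. Ma et al. (2026) study arms that each come with a proxy of known mean.

The general theory of sequential design expresses asymptotic costs as max–min problems (Chernoff, 1959; Garivier and Kaufmann, 2016). Here that problem would range over mixtures of decision trees and all alternative joint distributions. Our results evaluate it up to logarithmic factors.

**Techniques.** SLICE combines multilevel Monte Carlo (Heinrich, 2001; Giles, 2008), the harmonic schedule of Successive Rejects (Audibert et al., 2010), and elimination (Even-Dar et al., 2006). Our lower bound starts from a standard change of measure (Kaufmann et al., 2016). Its main step is a boosting argument in the spirit of Impagliazzo (1995) and Trevisan et al. (2009), in which the selection algorithm supplies the weak learners.

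## 3 Formal Setup and Existing Guarantees

There are $K\ge2$ models. Scores lie in a finite set $\mathcal S\subset[0,1]$ containing $1$, such as $\{0,1\}$. The score vectors of different queries are i.i.d. copies of $X=(X_1,\dots,X_K)\sim P$, where $P$ is any distribution on $\mathcal S^K$. Sampling from a benchmark with replacement fits this description. Lyu et al. also use i.i.d. queries for their two-model lower bound.

An *evaluation* reveals one model's score on one query. An algorithm chooses evaluations adaptively, may randomize, and may return to earlier queries. It stops after $\tau$ evaluations and outputs a model. It is *$\delta$-correct* if, under every distribution on $\mathcal S^K$, it outputs a suboptimal model with probability at most $\delta$. We take $\delta<1/4$.

For the analysis, label the models so that their means satisfy $\mu_1>\mu_2\ge\dots\ge\mu_K$. Put $\Delta_i=\mu_1-\mu_i$ for $i\geq2$, and $\Delta_1=\Delta_2$. The optimal cost of $P$ is
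$$T^\star(P)=\limsup_{\delta\to0}\ \inf_{\delta\text{-correct algorithms}}\ \frac{\mathbb E_P[\tau]}{\log(1/\delta)}.$$
The infimum includes algorithms tailored to $P$. Throughout, $c$ and $C$ denote positive universal constants, and $J=\lceil\log_2K\rceil$.

### 3.1 Guarantees from Paired Comparisons

With a fixed budget $n$, Successive Rejects and SySRs have error exponents of order at least $n/(H_2\log K)$ and $n/(H_3\log K)$, respectively, where
$$H_2=\max_{i\ge2}\frac{i}{\Delta_i^2},\qquad H_3=\max_{i\ge2}\ i\,\frac{2\operatorname{Var}(X_1-X_i)+\frac23(1+\Delta_i)\Delta_i}{\Delta_i^2}.$$
Both measures depend only on the pairwise marginals of $P$.

### 3.2 Imputers

A *deterministic imputer* $f$ acts on a single query. A decision tree $T$ reads scores one at a time, without repetition. At each leaf, the imputer outputs a guess $f(X)\in[0,1]^K$ for the whole score vector. We write $c_f(X)$ for the number of scores read. An *imputer* is a mixture of deterministic imputers. Its cost and errors are
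$$c(f)=\mathbb E\,c_f(X),\qquad V_{ij}(f)=\mathbb E\big[(X_i-X_j-f_i(X)+f_j(X))^2\big].$$
For a given tree, outputting the conditional mean of $X$ at each leaf minimizes all errors simultaneously.

To measure how hard an imputer is to learn, fix a prefix-free binary code for pairs consisting of a tree and a $[0,1]$-valued labeling of its leaves. We require only that every pair with rational labels has a codeword. A codeword may be a compact program, such as the parameters of a factor model. A deterministic imputer has *length at most $\ell$* if each pair $(T,f_i)$ has a codeword of at most $\ell$ bits. A mixture has length at most $\ell$ if all its components do.

## 4 Synchronized Ladder of Imputers with Certified Elimination (SLICE)

SLICE estimates score differences with a ladder of imputers whose costs are roughly $k=1,2,4,\dots,K$. It estimates the mean difference between consecutive rungs by running both on the same queries. The top rung reads every score, so these differences telescope to an unbiased estimate. Rung $k$ receives a number of queries proportional to $1/k$.

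**Algorithm 1: ESTIMATE$(w,N,u)$.** The inputs are tolerances $w\in(0,1]^K$ and numbers $N,u\ge1$. Put $h=N/u$. The procedure fails rather than exceed $2^{29}J^2N$ evaluations.

1. Order the models by tolerance, $w_{(1)}\le\dots\le w_{(K)}$. Let $F_k$ contain the first $k$ models, let $r$ be the first, and put $D_i=X_i-X_r$. Fail unless $w_{(k)}\ge k/h$ for all $k\le K$.
2. Evaluate all models on $m=\lceil N/K\rceil$ fresh pilot queries.
3. For $k=2,4,\dots,2^{J-1}$, put $\rho_k=hw_{(k)}^2/k$ and define
$$L_{k,i}(f,X)=\min\Big\{\frac{c_f(X)}k,\frac1{\rho_k}\Big\}+\frac{k}{hw_i^2}\big(D_i-f_i(X)+f_r(X)\big)^2 .$$
Extend this loss linearly to mixtures. Among imputers of length at most $\rho_km$, choose $\hat f^{(k)}$ to minimize the largest pilot average of $L_{k,i}$ over $i\notin F_k$. Fail if there is no such imputer.
4. Set $g^{(1)}=0$ and $g^{(2^J)}=D$. Each intermediate rung $g^{(k)}$ reads the models in $F_k$ and outputs $D_i$ for $i\in F_k$. It also runs $\hat f^{(k)}$, interrupting it before it exceeds $k/\rho_k$ reads. For $i\notin F_k$ it outputs $\hat f^{(k)}_i-\hat f^{(k)}_r$, or $0$ after an interruption.
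5. For $k=2,4,\dots,2^J$, run $g^{(k)}$ and $g^{(k/2)}$ on $n_k=\lceil2^{20}JN/k\rceil$ fresh queries, with fresh randomness for each query. On the $j$-th query, record $Z_{ikj}=(g_i^{(k)}-g_i^{(k/2)})/n_k$.
6. Fail if $U_i=\sum_{k,j}Z_{ikj}^2$ exceeds $w_i^2/(2^{10}u)$ for some $i$. Otherwise return $\hat D_i=\sum_{k,j}Z_{ikj}$ for all $i$.

The appropriate tolerances are the unknown gaps. Elimination finds them up to a constant factor.

**Algorithm 2: ELIMINATE$(s,N,u)$.** Start with $A=\{1,\dots,K\}$ and all $w_i=1$. For $t=0,\dots,s-1$:

1. Call ESTIMATE$(w,N,u)$, and fail if it fails.
2. Remove from $A$ every $i$ with $\max_{j\in A}\hat D_j-\hat D_i>\frac38\,2^{-t}$.
3. If one model remains, return it together with $w$. Otherwise halve $w_i$ for all $i\in A$.

Fail if the loop ends without returning.

**Algorithm 3: SLICE$(\delta)$.** For rounds $s=1,2,\dots$:

1. Call ELIMINATE$(s,2^s/s,s)$ to obtain $(\hat\imath,w)$.
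2. Call ESTIMATE$(w,2^s,s+\log(2K/\delta))$.
3. Stop and output $\hat\imath$ if $\hat D_{\hat\imath}-\hat D_j>(w_{\hat\imath}+w_j)/16$ for every $j\ne\hat\imath$.

If either call fails, move to the next round.

The check on $U_i$ makes correctness independent of the quality of the imputers. In particular, step 3 of Algorithm 1 can be replaced by any heuristic, including low-rank factorization, without losing $\delta$-correctness.

## 5 Guarantees for SLICE

For $k=1,\dots,K$, define the *imputation profile* $R_k$, and from it the hardness $H_4$:
$$R_k=\min_{f:\ c(f)\le k-1}\ \max_{i\ge2}\frac{V_{1i}(f)}{\Delta_i^2},\qquad H_4=\max_{1\le k\le K}k\Big(R_k+\frac1{\Delta_k}\Big).$$
Define $R_k(\ell)$ and $H_4(\ell)$ in the same way using only imputers of length at most $\ell$, with $\min\varnothing=\infty$. There are finitely many trees and rational labels are dense, so $H_4(\ell)\downarrow H_4$ as $\ell\to\infty$.

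Paired comparisons correspond to one particular imputer, which reads the best $k-1$ models. It gives $R_k\le\max_{i\ge k}\operatorname{Var}(X_1-X_i)/\Delta_i^2$. Hence $kR_k\le H_3/2$, and since $k/\Delta_k\le 3H_3/2$, we always have $H_4\le2H_3$.

**Theorem 5.1.** *SLICE is $\delta$-correct. For every $P$ with a unique best model and every $\ell\ge\log(2K)$,*
$$\mathbb E_P[\tau]\le C\log^2K\left(H_4(\ell)\log\frac1\delta+\sqrt{K\ell H_2\log\frac1\delta}+G\log^2G\right),$$
*where $G=H_4(\ell)+\sqrt{K\ell H_2}$.*

The algorithm is not given $\ell$, so the bound holds for the best trade-off between the accuracy and the length of the imputers. All proofs are in Appendix A.

**A Matching Lower Bound.** Our main result is that no other use of similarity can do substantially better.

**Theorem 5.2.** *For every $P$ with a unique best model, every $\delta$-correct algorithm satisfies*
$$\mathbb E_P[\tau]\ge\frac{1-\mu_1}{42}\,H_4\,\log\frac1{4\delta}.$$

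To see the idea, take an imputer with a large residual. Slightly reweighting the queries along that residual changes which model is best. A correct algorithm must notice this reweighting, so its observations on individual queries must be correlated with the residual. We can therefore use those observations to improve the imputer. Repeating this step produces the whole imputation profile.

Letting $\delta\to0$ and then $\ell\to\infty$ in the two theorems gives the characterization.

**Corollary 5.3.** *For every $P$ with a unique best model,*
$$\frac{1-\mu_1}{42}\,H_4\ \le\ T^\star(P)\ \le\ C\,H_4\log^2K,$$
*and SLICE attains the upper bound simultaneously for all such $P$.*

The term $\sqrt{K\ell H_2}$ in Theorem 5.1 is the cost of learning the imputers. It cannot be improved in general, beyond logarithmic factors.

**Proposition 5.4.** *Let $0<4\Delta\le p\le1/4$, $K\ge C/\Delta^2$ and $\ell=C(p\log K/\Delta)^2$. There are a code and a family of binary instances, all with $H_4(\ell)=O(K/\Delta)$, such that every $0.1$-correct algorithm has*
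$$\mathbb E_P[\tau]=\Omega(Kp/\Delta^2)=\Omega\big(\sqrt{K\ell H_2}/\log K\big)$$
*on some member $P$ of the family.*

The same subroutines give a fixed-budget guarantee, in the spirit of general reductions between the two settings (Balagopalan et al., 2026).

**Corollary 5.5.** *There is an algorithm that takes only a budget $n$ as input and, for every $\ell$ and $G$ as in Theorem 5.1, errs with probability at most*
$$CK\log K\,\log^2G\ \exp\Big(-\frac{c\,n}{G\log^2K\,\log^3G}\Big).$$

### 5.1 Regimes Where Imputation Pays Off

Call an algorithm *oblivious* if it commits to the set of models evaluated on a query before seeing any score on that query. It may still adapt across queries. SySRs and the algorithms of Saad et al. sample in this way.

**Proposition 5.6.** *Let $K\ge4$ be a power of two.*

*(a) There are two binary instances with identical pairwise marginals whose optimal costs differ by a factor $\Omega(K/\log^3K)$.*

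*(b) There is a binary instance on which, as $\delta\to0$, every oblivious $\delta$-correct algorithm needs $\Omega(K/\log^2K)$ times as many evaluations as SLICE.*

By (a), no function of the means and the covariance matrix can replace $H_4$. The instance in (b) is simple: all models agree, except on a small fraction of contested queries. A few evaluations reveal whether a query is contested, and only then is it worth running the other models.

### 5.2 The Item Response Case

Suppose the scores are binary and independent given a latent query type $\Theta$, with success probabilities $p_i(\Theta)$. Write $P_\Theta$ for the conditional law of $X$, and define
$$\sigma_i=\sqrt{p_i(1-p_i)},\qquad\bar\sigma_i=\mathbb E\,\sigma_i(\Theta),\qquad H_\sigma=\sum_{i\ge2}\Big(\frac{\bar\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\Big).$$
As in Neyman allocation, the standard deviation is averaged before it is squared.

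**Theorem 5.7.** *Let $\bar P$ be any distribution on $\{0,1\}^K$, and put $I=\mathbb E\,\mathrm{KL}(P_\Theta\|\bar P)$. Then*
$$T^\star(P)\ge\frac{1-\mu_1}{17}H_\sigma\qquad\text{and}\qquad H_4\le200\Big(H_\sigma+\frac{1+I}{\Delta_2^2}\Big).$$

The imputer behind this bound uses two batches. It first runs a set of anchor models, and then runs the models whose scores remain uncertain.

**Corollary 5.8.** *(a) Suppose $X_i=\mathbf 1\{\langle a_i,\Theta\rangle\ge\xi_i\}$, where $\Theta\in\mathbb R^d$ and $\xi_1,\dots,\xi_K$ are independent. Then $H_4\le C(H_\sigma+d\log K/\Delta_2^2)$.*

*(b) Suppose $p_i(\Theta)=1/(1+e^{-\langle a_i,\Theta\rangle})$ with $a_i,\Theta\in[-B,B]^d$. With a suitable fixed code and constant $\delta$, SLICE uses*
$$\tilde O\big(H_\sigma+d/\Delta_2^2+K\sqrt{dH_2}\big)$$
*evaluations in expectation. Here $\tilde O$ hides logarithms of $K$, $d$, $B$ and $1/\Delta_2$. The algorithm knows neither the parameters nor the law of $\Theta$.*

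Thus the variation shared by all $K$ models costs at most as much as comparing about $d$ models, up to logarithms. Model-specific noise must be paid for separately, by every algorithm.

Theorem 5.7 also shows when imputation cannot help. If $\bar\sigma_i^2$ is comparable to $\operatorname{Var}(X_1-X_i)$ for all $i$, then $H_\sigma$ matches the paired-comparison bound of Saad et al. up to logarithms.

## 6 Limitations and Future Work

First, our bounds differ by a factor of order $\log^2K/(1-\mu_1)$, so they are loose for nearly saturated benchmarks. At least one logarithm is inherent in $H_4$. For independent binary scores with means in $[1/4,3/4]$ and $\Delta_i\propto\sqrt i$, Theorem 5.7 gives $T^\star=\Omega(H_2\log K)$, while $H_4=O(H_2)$.

Second, our results concern evaluation cost. Exact minimization in Algorithm 1 can take exponential time, the constants are not optimized, and we report no experiments.

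Third, the optimality statement concerns fixed confidence and i.i.d. queries without side information. We do not claim that the exponent in Corollary 5.5 is optimal for every instance. Sampling a small benchmark without replacement may allow further savings.

## 7 Conclusion

For benchmarks that are not saturated, the cost of certifying the best model is determined, up to logarithmic factors, by the cost of imputing a single query. This covers every form of dependence between models and every adaptive evaluation strategy. One algorithm attains this cost without knowing the dependence, at an explicit additional price for learning it.

## A Deferred Proofs

We write $\mathrm{kl}(p,q)$ for the KL divergence between Bernoulli distributions.

### A.1 Two Standard Concentration Bounds

**Lemma A.1.** *Let $Y=\sum_jZ_j$ be a finite sum of independent variables, and let $u>0$.*

*(a) If all $Z_j\in[0,b]$, then each of $Y\le2\mathbb EY+bu$ and $\mathbb EY\le2Y+2bu$ holds with probability at least $1-e^{-u}$.*

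*(b) If $\lambda>0$ and all $|\lambda Z_j|\le1/2$, then $|Y-\mathbb EY|\le\lambda\sum_jZ_j^2+u/\lambda$ with probability at least $1-2e^{-u}$.*

*Proof.* On $[0,1]$ we have $e^z\le1+2z$ and $e^{-z}\le1-z/2$. Hence $\mathbb Ee^{Y/b}\le e^{2\mathbb EY/b}$ and $\mathbb Ee^{-Y/b}\le e^{-\mathbb EY/(2b)}$. For $|z|\le1/2$ we have $e^{z-z^2}\le1+z$. Hence $\mathbb E\exp(\pm\lambda Y-\lambda^2\sum_jZ_j^2)\le e^{\pm\lambda\mathbb EY}$. Markov's inequality gives all the claims. ∎

### A.2 Analysis of ESTIMATE

Call an output *accurate* if $|\hat D_i-(\mu_i-\mu_r)|\le w_i/16$ for all $i$.

**Lemma A.2.** *(a) For every distribution and all inputs, ESTIMATE returns an inaccurate output with probability at most $2Ke^{-u}$.*

*(b) Suppose $w_i\ge\Delta_i$ for all $i$, and $N\ge uH_4(\ell)+\sqrt{uK\ell H_2}$. Then ESTIMATE fails with probability at most $2KJe^{-\ell}+2Ke^{-u}$.*

*Proof.* We analyze the run without the evaluation cap, and count exceeding the cap as a failure.

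**(a)** Assume that step 1 is passed, and condition on the pilot. For each $i$, the variables $Z_{ikj}$ are independent, and their means telescope to $\mu_i-\mu_r$.

If $i\in F_{k/2}$, both rungs output $D_i$, so $Z_{ikj}=0$. Otherwise $w_i\ge w_{(k/2)}\ge ku/(2N)$ and $|Z_{ikj}|\le2/n_k$. In both cases,
$$|Z_{ikj}|\le2^{-18}w_i/u.\tag{1}$$
Apply Lemma A.1(b) with $\lambda=32u/w_i$. If the check in step 6 is passed, then $\lambda U_i+u/\lambda\le w_i/16$. A union bound over $i$ proves (a).

**(b)** We have $h\ge H_4(\ell)$ and $w_{(k)}\ge\Delta_k\ge k/h$, so step 1 is passed. In particular, $Ku\le N$. For each intermediate rung,
$$\rho_km\ge\frac{N^2\Delta_k^2}{ukK}\ge\frac{N^2}{uKH_2}\ge\ell.$$

*A good candidate exists.* Let $f^\star$ attain $R_k(\ell)\le h/k$. By the last display, it is among the candidates in step 3. Since $\Delta_r\le w_r\le w_i$,
$$V_{ri}(f^\star)\le2V_{1r}(f^\star)+2V_{1i}(f^\star)\le4hw_i^2/k.$$
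Together with $c(f^\star)\le k$, this gives $\mathbb EL_{k,i}(f^\star,X)\le5$.

*The chosen candidate is good.* Fix $k$ and $i\notin F_k$. The loss lies in $[0,5/\rho_k]$. For a deterministic imputer, it is determined by $(T,f_i)$ and $(T,f_r)$, so the deterministic candidates give at most $4^{\rho_km}$ different loss functions.

Apply Lemma A.1(a) to each of them, with $3\rho_km$ in place of $u$. Except with probability $2\cdot4^{\rho_km}e^{-3\rho_km}\le2e^{-\ell}$, every pilot average $\hat L$ and its expectation $L$ satisfy
$$\hat L\le2L+15,\qquad L\le2\hat L+30.$$
These inequalities are linear, so they extend to mixtures. After a union bound over $k$ and $i$, which costs $2KJe^{-\ell}$, all expected losses of the chosen imputers are at most $2(2\cdot5+15)+30=80$.

*The rungs are cheap and precise.* After an interruption, the first term of the loss equals $1/\rho_k$. For $i\notin F_k$ we then have $D_i^2\le1\le hw_i^2/(k\rho_k)$. Thus, with or without an interruption, $(D_i-g_i^{(k)})^2\le(hw_i^2/k)L_{k,i}$. The rung also reads at most $k+kL_{k,i}$ scores. Consequently, for all $i$,
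$$\mathbb E(D_i-g_i^{(k)})^2\le80hw_i^2/k,\qquad c(g^{(k)})\le81k.\tag{2}$$
The top rung satisfies (2) trivially. For the bottom rung, $\mathbb E(X_1-X_j)^2\le(R_1+1)\Delta_j^2\le h\Delta_j^2$ for every $j$. Hence $\mathbb ED_i^2\le4hw_i^2$, and (2) holds there too.

*The final checks are passed.* By (2),
$$\mathbb EU_i\le\sum_k\frac{480hw_i^2}{kn_k}\le\frac{480\,w_i^2}{2^{20}u}.$$
By (1) and Lemma A.1(a), except with probability $e^{-u}$,
$$U_i\le(960\cdot2^{-20}+2^{-36})\,w_i^2/u\le w_i^2/(2^{10}u).$$

Finally, $n_k\le2^{21}JN/k$, so step 5 uses at most $243\cdot2^{20}J^2N$ evaluations in expectation. Each query uses at most $K$. Except with probability $e^{-u}$, step 5 therefore uses at most $486\cdot2^{20}J^2N+Ku$ evaluations. The pilot uses at most $2N$, so the total is below the cap. Adding the failure probabilities proves (b). ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.5

**Elimination.** Suppose all outputs of ESTIMATE during a run of ELIMINATE are accurate. At step $t$, differences between active models are then estimated to within $2^{-t}/8$. It follows that:

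- model 1 is never removed;
- a removed model has $\Delta_i>2^{-t}/4$;
- a surviving model has $\mu_1-\mu_i\le2^{-t-1}$.

Tolerances are halved only if a suboptimal model survives, in which case $\Delta_1=\Delta_2\le2^{-t-1}$. Hence $w_i\ge\Delta_i$ for all $i$ at every call. If no call fails and $2^s>1/\Delta_2$, the procedure returns model 1, with
$$\Delta_1\le w_1=\min_iw_i,\qquad\Delta_i\le w_i<4\Delta_i\quad(i\ge2).\tag{3}$$

**Proof of Theorem 5.1.** If the last call in a round is accurate, the stopping test can only be passed by a best model. By Lemma A.2(a), the error probability under any distribution is at most $\sum_{s\ge1}\delta e^{-s}\le\delta$.

For the cost, put $\Lambda=\log(1/\delta)$, and note that $G\ge\max\{K,2/\Delta_2\}$. Consider a round with
$$s\ge40,\qquad2^s\ge2s^2G,\qquad2^s\ge\Lambda H_4(\ell)+\sqrt{6\Lambda K\ell H_2}+5sG.\tag{4}$$

Lemma A.2(b) applies to the elimination calls with $\ell+s\le2\ell s$ in place of $\ell$. Given that the earlier calls were accurate, each call fails or is inaccurate with probability at most $6KJe^{-s}$.

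The last call has $u\le\Lambda+3s$, so the lemma applies to it with $6\ell$ in place of $\ell$. That call fails or is inaccurate with probability at most $2KJ(2K)^{-6}+4Ke^{-s}$.

Since $K\le2^s$ and $J\le s$, these probabilities sum to at most $(6s^2+4)(2/e)^s+2^{-9}\le1/4$. Outside these events, (3) gives, for all $j\ge2$,
$$\hat D_1-\hat D_j\ge\Delta_j-w_j/8>w_j/8\ge(w_1+w_j)/16,$$
so SLICE stops.

Conditions (4) hold for all $s\ge s_0$, for some $s_0$ with
$$2^{s_0}\le C\big(\Lambda H_4(\ell)+\sqrt{\Lambda K\ell H_2}+G\log^2G\big).$$
Rounds are independent, and round $s$ costs at most $2^{30}J^22^s$. Therefore
$$\mathbb E[\tau]\le2^{30}J^2\sum_s2^s\min\{1,4^{s_0-s}\}\le CJ^22^{s_0}.\qquad∎$$

**Proof of Corollary 5.5.** Put $u_s=n/(2^{30}J^2s^32^s)$. For each $s$ with $u_s\ge1$, run ELIMINATE$(s,2^su_s,u_s)$. This costs at most $\sum_sn/(2s^2)\le n$. Output the model returned for the smallest successful $s$, or an arbitrary model if all runs fail.

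Let $s_0=\lceil\log_2G\rceil$, and suppose $u_{s_0}\ge1$. Lemma A.2(b) applies to run $s_0$ with $\ell u_{s_0}$ in place of $\ell$. That run therefore returns model 1 except with probability $6s_0KJe^{-u_{s_0}}$. By Lemma A.2(a), each run $s<s_0$ returns another model with probability at most $2sKe^{-u_s}$.

The total error probability is at most $7s_0^2KJe^{-u_{s_0}}$. This bound is trivially true if $u_{s_0}<1$. Since $u_{s_0}\ge n/(2^{31}J^2s_0^3G)$, the claim follows. ∎

### A.4 Proof of Theorem 5.2

Assume $\mu_1<1$ and $\mathbb E_P[\tau]<\infty$, since otherwise there is nothing to prove. Put
$$\beta=\log\frac1{4\delta},\qquad\bar n=\mathbb E_P[\tau]/\beta.$$
For a tree $T$, let $c(T)$ be its expected number of reads under $P$, and let $Q_T$ be the law of its leaf under $Q$.

**Lemma A.3.** *There are weights $\nu(T)\ge0$ on the trees that read at least one score, with $\sum_T\nu(T)c(T)=\bar n$, such that*
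$$\sum_T\nu(T)\,\mathrm{KL}(P_T\|Q_T)\ge1\tag{5}$$
*whenever $P\ll Q$ and model 1 is suboptimal under $Q$.*

*Proof.* We may assume that the algorithm never repeats an evaluation. Fix a query $j$, the random seed, and the score vectors of all other queries. Whether and where the algorithm next reads query $j$ then depends only on the scores it has already read there. Its interaction with query $j$ is thus a decision tree $T_j$, which is independent of that query's scores.

Set $\nu(T)=\beta^{-1}\sum_j\Pr_P(T_j=T)$. Summing the expected numbers of reads over queries gives $\sum_T\nu(T)c(T)=\bar n$.

Let $C_j\subset\mathcal S^K$ be the set of score vectors consistent with what is read on query $j$. This is the leaf reached in $T_j$. Given the seed, a complete transcript has probability $\prod_jQ(C_j)$ under $Q$. The log-likelihood ratio is therefore $\sum_j\log(P(C_j)/Q(C_j))$.

Under $P$, the terms of this sum are uniformly bounded and at most $\tau$ of them are nonzero. We can thus take expectations term by term. Conditioning the $j$-th term on $T_j$ shows that the expected log-likelihood ratio is $\beta$ times the left side of (5).

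The algorithm outputs model 1 with probability at least $1-\delta$ under $P$, and at most $\delta$ under $Q$. By the log-sum inequality, the expected log-likelihood ratio is at least $(1-\delta)\log(1/\delta)-\log2\ge\beta$. ∎

**Step 1: every model must be inspected.** Put $\bar n_i=\sum_T\nu(T)\Pr_P(T\text{ reads }i)$, so that $\sum_i\bar n_i=\bar n$.

For $i\ge2$, obtain $Q$ from $P$ by overwriting $X_i$ with $1$, independently with probability $\varepsilon<1$. Model $i$ beats model 1 under $Q$ if $\varepsilon>\Delta_i/(1-\mu_i)$. A leaf that does not read $i$ keeps its probability. Every other leaf keeps at least a fraction $1-\varepsilon$ of it. So (5) gives $1\le\bar n_i\log(1/(1-\varepsilon))$.

Letting $\varepsilon\downarrow\Delta_i/(1-\mu_i)$, we obtain
$$1\le\bar n_i\log\Big(1+\frac{\Delta_i}{1-\mu_1}\Big)\le\frac{\bar n_i\Delta_i}{1-\mu_1}.\tag{6}$$
Consequently,
$$H_0:=\max_k\frac k{\Delta_k}\le2\sum_{i\ge2}\frac1{\Delta_i}\le\frac{2\bar n}{1-\mu_1}.\tag{7}$$

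**Step 2: boosting the algorithm into an imputer.** Draw trees $T^1,T^2,\dots$ independently. Choose each tree $T$ with probability $\nu(T)/\bar n$, and the empty tree with the remaining probability. This is possible because $c(T)\ge1$. Each draw has expected cost exactly one.

Let $\mathcal G_t$ be the partition of $\mathcal S^K$ obtained by running the first $t$ trees on the same query. Fix $i\ge2$, and write $\Delta=\Delta_i$ and $Y=X_1-X_i$. Given the first $t$ trees, define the residual and its variance by
$$W=Y-\mathbb E_P[Y\mid\mathcal G_t],\qquad v_t=\mathbb E_PW^2.$$
Then $|W|\le2$, $\mathbb E_PW=0$ and $\mathbb E_P[WY]=v_t$.

Suppose $v_t\ge8\Delta$. The function $\phi=-2\Delta W/v_t$ has mean zero and satisfies $|\phi|\le1/2$. Hence $Q=(1+\phi)P$ is a distribution. It has $\mathbb E_QY=-\Delta$, so (5) applies to it. Using $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathrm{KL}(P_T\|Q_T)=-\mathbb E_P\log\big(1+\mathbb E_P[\phi\mid T]\big)\le\big\|\mathbb E_P[\phi\mid T]\big\|^2.$$
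Here conditioning on $T$ means conditioning on its leaf, and the norm is that of $L^2(P)$. Thus
$$\sum_T\nu(T)\big\|\mathbb E_P[W\mid T]\big\|^2\ge\frac{v_t^2}{4\Delta^2}.$$

If the next tree is $T$, then $\mathbb E_P[Y\mid\mathcal G_t]+\mathbb E_P[W\mid T]$ is a $\mathcal G_{t+1}$-measurable predictor of $Y$. Hence $v_{t+1}\le v_t-\|\mathbb E_P[W\mid T]\|^2$. With $a=1/(4\bar n\Delta^2)$, we conclude that
$$\mathbb E[v_{t+1}\mid T^1,\dots,T^t]\le v_t-a\,v_t^2\,\mathbf 1\{v_t\ge8\Delta\}.\tag{8}$$

Put $y_t=\mathbb Ev_t-8\Delta$. Since $v^2\mathbf 1\{v\ge8\Delta\}\ge(v-8\Delta)_+^2$, Jensen's inequality gives $y_{t+1}\le y_t-a(y_t)_+^2$. As long as $y_{t+1}>0$, it follows that $1/y_{t+1}\ge1/y_t+a$. If $y_0>0$, then (8) and $v_1\ge0$ also give $y_0\le v_0\le1/a$. Therefore
$$\mathbb Ev_t\le8\Delta_i+\frac{4\bar n\Delta_i^2}{t+1}\qquad\text{for all }t\ge0.\tag{9}$$
The distribution of the trees does not depend on $i$, so the same random trees satisfy (9) for all $i\ge2$.

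**Step 3: bounding the profile.** Given $k$, read models $1,\dots,\lfloor k/2\rfloor$, run $t=\lceil k/2\rceil-1$ random trees, and output conditional means. This imputer has cost at most $k-1$.

Its error $V_{1i}$ vanishes for $i\le\lfloor k/2\rfloor$. For larger $i$ we have $1/\Delta_i\le2H_0/k$, and the error is bounded by (9). Hence $kR_k\le16H_0+8\bar n$. By (7),
$$H_4\le17H_0+8\bar n\le\frac{42\,\bar n}{1-\mu_1}.\qquad∎$$

### A.5 Proofs of Theorem 5.7 and Corollary 5.8

**Lower bound.** We use the notation and assumptions of Appendix A.4. Fix $i\ge2$, and put
$$M(\theta)=\frac1{\Delta_i}+\sum_T\nu(T)\Pr(T\text{ reads }i\mid\Theta=\theta),\qquad\alpha=\mathbb E\big[\sigma_i^2/M\big].$$
We claim that $\alpha\le8\Delta_i^2$. Otherwise, let $Q$ raise $p_i$ by
$$\eta=\frac{2\Delta_i\sigma_i^2}{\alpha M}\le\frac{\sigma_i^2}4.$$
This raises $\mu_i$ by $2\Delta_i$, so (5) applies. Where $\sigma_i>0$,
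$$\mathrm{kl}(p_i,p_i+\eta)\le\frac{\eta^2}{(p_i+\eta)(1-p_i-\eta)}\le\frac{2\eta^2}{\sigma_i^2},$$
and where $\sigma_i=0$ the divergence is zero. Revealing $\Theta$ can only increase $\mathrm{KL}(P_T\|Q_T)$. By the chain rule, the left side of (5) is therefore at most
$$\mathbb E\big[M\,\mathrm{kl}(p_i,p_i+\eta)\big]\le8\Delta_i^2/\alpha<1.$$
This contradiction proves the claim.

Cauchy–Schwarz now gives $\bar\sigma_i^2\le\alpha\,\mathbb EM\le8\Delta_i^2(\bar n_i+1/\Delta_i)$. Together with (6),
$$\frac{\bar\sigma_i^2}{\Delta_i^2}+\frac1{\Delta_i}\le8\bar n_i+\frac9{\Delta_i}\le\frac{17\,\bar n_i}{1-\mu_1}.$$
Summing over $i$ proves the lower bound.

**Upper bound.** Assume $I<\infty$, put $H=H_\sigma+(1+I)/\Delta_2^2$, and fix an integer $1\le t\le K$. We choose anchors by a chain-rule argument of the kind used in pinning lemmas (Montanari, 2008).

For a set $S$ and $i\notin S$, let $\hat p_i=\bar P(X_i=1\mid X_S)$ and $\kappa_i=\mathbb E\,\mathrm{kl}(p_i,\hat p_i)$. By conditional independence, adding $i$ to $S$ increases the expected divergence between the $S$-marginals of $P_\Theta$ and $\bar P$ by exactly $\kappa_i$. That divergence never exceeds $I$. Starting from the empty set, add models as long as some $\kappa_i>I/t$. The process stops with $|S|<t$.

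For $i\notin S\cup\{1\}$, define
$$v_i=H\Delta_i^2/t\ge\kappa_i,\qquad\hat\sigma_i=\sqrt{\hat p_i(1-\hat p_i)},\qquad\epsilon_i=|\sigma_i-\hat\sigma_i|.$$
We have $\epsilon_i\le|\sqrt{p_i}-\sqrt{\hat p_i}|+|\sqrt{1-p_i}-\sqrt{1-\hat p_i}|$. Squared Hellinger distance is at most KL divergence, so $\mathbb E\epsilon_i^2\le2v_i$. Pinsker's inequality gives $\mathbb E(p_i-\hat p_i)^2\le v_i/2$.

Let $\gamma_i$ be the least integer power of two that is at least $v_i/\bar\sigma_i$. Set $\gamma_i=\infty$ if $\bar\sigma_i=0$, with $\infty\cdot0=0$. The imputer reads $S$, model 1, and every other $i$ with $\hat\sigma_i>\gamma_i$. It outputs the true score for each model it reads, and $\hat p_i$ for the rest.

By Markov's inequality, applied to $\sigma_i$ and $\epsilon_i^2$,
$$\Pr(\hat\sigma_i>\gamma_i)\le\frac{2\bar\sigma_i}{\gamma_i}+\frac{8v_i}{\gamma_i^2}\le\frac{10\bar\sigma_i^2}{v_i}.$$
These probabilities sum to at most $10t$, so the cost is at most $11t$.

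If $i$ is not read, then $\sigma_i\le\min\{\sigma_i,\gamma_i\}+\epsilon_i$. Hence
$$V_{1i}=\mathbb E\big[(\sigma_i^2+(p_i-\hat p_i)^2)\mathbf 1\{\hat\sigma_i\le\gamma_i\}\big]\le2\gamma_i\bar\sigma_i+4v_i+v_i/2\le9v_i.$$

For $k\ge12$, take $t=\lfloor(k-1)/11\rfloor\ge k/22$ to obtain $kR_k\le198H$. For $k\le11$, the zero imputer gives $R_k\le1/\Delta_2^2\le H$. Finally, $k/\Delta_k\le2H_\sigma$, so $H_4\le200H$. ∎

**Proof of Corollary 5.8.** (a) Take $\bar P=P$, so that $I$ is the mutual information between $\Theta$ and $X$. As $\xi$ is independent of $\Theta$, this is at most the conditional entropy of $X$ given $\xi$. For fixed $\xi$, the $K$ halfspaces in $\mathbb R^d$ produce at most $(K+1)^d$ membership patterns. Thus $I\le d\log(K+1)$.

(b) We may take $B$ to be a positive integer. Round each $a_i$ to the grid of mesh $1/(2KdB)$ in $[-B,B]^d$. Let $\bar P$ be the logistic model with these parameters and with $\Theta$ uniform on the grid.

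Rounding both $a_i$ and $\theta$ changes each logit by at most $1/K$. It therefore changes the log-probability of any score vector by at most one. It follows that $I\le1+d\log(4KdB^2+1)$.

The thresholds above satisfy $\gamma_i\ge2/K$, and all thresholds of at least $1/2$ act identically. So each threshold has $O(\log K)$ possible values. A codeword listing $d$, $B$, the rounded parameters, the models that are always read, the thresholds and an output coordinate has $\ell=O(Kd\log(KdB))$ bits. With these codewords and a short one for the zero imputer, $H_4(\ell)\le200H$. Theorem 5.1 gives the claim. ∎

### A.6 Proof of Proposition 5.6

Let $K=2^b$ and $\Delta=K^{-2}$.

**(a)** In both instances, $X_1\sim\mathrm{Bernoulli}(1/2+\Delta)$ is independent of the other scores. In the first instance, the other scores are independent fair bits. In the second, they are the $K-1$ nonzero parities of $b$ independent fair bits. The pairwise marginals agree.

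For the first instance, Theorem 5.7 with constant $\Theta$ gives $T^\star=\Omega(K/\Delta^2)$. In the second, $b+1$ evaluations determine all scores. Hence $H_4\le(b+1)/\Delta^2+K/\Delta$, and Corollary 5.3 gives $T^\star=O(\log^3K/\Delta^2)$.

**(b)** A query is contested with probability $1/K$. On a contested query the scores are independent. Model 1 succeeds with probability $1/2+K\Delta$, and the others with probability $1/2$. On any other query, all scores equal one shared fair bit. All gaps equal $\Delta$.

For $k\ge3$, read $k-2$ of the suboptimal models. If they agree, output their score for every model. Otherwise read all models. The cost is at most $k-1$, and each error is at most $2^{3-k}/K$. For $k\le2$, the zero imputer has errors at most $1/K$. Therefore
$$H_4\le\frac3{K\Delta^2}+\frac K\Delta=\frac4{K\Delta^2}.$$

For an oblivious algorithm, each tree in Lemma A.3 reads a fixed set. Let $Q$ raise model $i$'s success probability on contested queries to $1/2+3K\Delta/2$. A tree that omits $i$ has divergence zero. By revealing whether the query is contested, we see that a tree that reads $i$ has divergence at most
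$$K^{-1}\,\mathrm{kl}\big(\tfrac12,\tfrac12+\tfrac32K\Delta\big)\le12K\Delta^2.$$
Applying (5) for each $i\ge2$ gives $\bar n\ge(K-1)/(12K\Delta^2)=\Omega(KH_4)$. Corollary 5.3 completes the proof. ∎

### A.7 Proof of Proposition 5.4

**Construction.** Let $M=2^b$ be the least power of two above $C_0\,p\log K/\Delta^2$, where $C_0$ is a large universal constant. Then $b=O(\log K)$, and $b+1\le K/2$ if $C$ is large enough.

Each query has a uniform type $\theta\in\{0,1\}^b$. Model 1 has an independent $\mathrm{Bernoulli}(1/2+\Delta)$ score. The next $b$ models score the bits of $\theta$. Each remaining model scores $\theta_1\oplus\xi_i(\theta)$, where the table $\xi_i:\{0,1\}^b\to\{0,1\}$ is part of the instance. Thus
$$\mu_i=\frac12+\frac1M\sum_\theta(1-2\theta_1)\,\xi_i(\theta).$$

Draw all table entries independently from $\mathrm{Bernoulli}(p)$. By Bernstein's inequality and a union bound, with probability at least $0.99$ every table has at most $2pM$ ones and satisfies $|\mu_i-1/2|\le\Delta/2$. Our family consists of the instances with these two properties.

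**Short imputers exist.** Reading the first $b+1$ models determines all scores. Each output coordinate is described by listing the ones of its table. This takes $O(pMb)$ bits, which is at most $\ell$ for large $C$. Using the zero imputer for $k\le b+1$, we get
$$H_4(\ell)\le4(b+1)/\Delta^2+2K/\Delta=O(K/\Delta).$$
Also $H_2\le4K/\Delta^2$, so $\sqrt{K\ell H_2}=O(Kp\log K/\Delta^2)$.

**Selection is expensive.** Suppose a $0.1$-correct algorithm has expected cost at most $n$ on every member of the family. Interrupt it after $100n$ evaluations. With random tables, it outputs model 1 with probability at least $0.99\cdot0.89>0.88$. Some model $i>b+1$ is evaluated at most $200n/K$ times in expectation.

Now draw $\xi_i(\theta)$ from $\mathrm{Bernoulli}(p+4\Delta)$ whenever $\theta_1=0$, leaving everything else unchanged. Then $\mu_i$ has expectation $1/2+2\Delta$. By Bernstein's inequality, it exceeds $\mu_1$ with probability at least $0.99$. The algorithm therefore outputs model 1 with probability at most $0.11$.

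Condition on all query types and on the scores of all other models. Each evaluation of model $i$ then reveals at most one new table entry. By the chain rule and data processing,
$$1<\mathrm{kl}(0.88,0.11)\le\frac{200n}K\,\mathrm{kl}(p,p+4\Delta)\le\frac{200n}K\cdot\frac{32\Delta^2}p.$$
Hence $n=\Omega(Kp/\Delta^2)$. ∎
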